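\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Opt}{\mathit{Opt}}
\begin{document}

\title{A Short Proof of Linear Time Projective Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Projective clustering asks for $k$ flats of dimension $j$ that minimize the average squared distance from $n$ given points in $\mathbb{R}^d$ to their nearest flats. The main theorem of Ding and Xu (2012) states that, if a fraction $\gamma$ of the points may be discarded, a $(1+\epsilon)$-approximation can be found in $2^{\poly(kj/(\epsilon\gamma))}nd$ time. We give a short and self-contained proof. Each flat is represented by $j+1$ points, which start at points of a uniform sample and are adjusted by perceptron steps. The analysis consists of a maximum volume simplex, one inner product inequality and one union bound. It needs no dimension reduction, grid, induction on $j$ or VC theory, and it treats all $L_\tau$ objectives at once. The same three lemmas also give the approximation scheme without outliers for regular inputs.
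\end{abstract}

\section{Introduction}

In projective clustering, a set $P$ of $n$ points in $\mathbb{R}^d$ is to be approximated by a union of $k$ affine subspaces (flats) of dimension $j$. The case $k=1$ is flat fitting, and the case $j=1$ is $k$-line clustering. We study the version in which a small fraction of the points may be left out, and the running time must be linear in both $n$ and $d$.

\medskip
\noindent\textbf{Previous results:} Har-Peled and Varadarajan \cite{HV02} approached the problem through core-sets, and Deshpande {\em et al.} \cite{DRV} through volume sampling. Both algorithms take time polynomial, but not linear, in $n$. Feldman and Langberg \cite{FL11} obtained linear time approximations that use more than $k$ flats. On the way they compute {\em robust medians}, which fit a prescribed fraction of the input, from a uniform sample. Ding and Xu \cite{DX12} gave the theorem considered here, with exactly $k$ flats, ratio $1+\epsilon$ and $\gamma n$ outliers.

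\medskip
\noindent\textbf{Relations with flat fitting:} For a single flat, linear time approximation schemes are known for the $L_\tau$ objectives \cite{SV07,DV07} and for the maximum distance \cite{HV03,Pan04}. Ding \cite{Din20} extended the latter case to inputs with outliers. The closest argument to ours is Panigrahy's analysis of the smallest enclosing cylinder \cite[Section 5]{Pan04}. He keeps two points on a tentative axis, and shows that a badly covered input point can be used to bring them closer to two fixed points on the optimal axis. We use the same potential function. His algorithm searches for the optimal radius and guesses positions on a mesh, and its stated extension to $j$-flats takes time doubly exponential in $j$.

\section{Main Results and Techniques}

We write $\|p,\mathcal{F}\|$ for the distance from a point $p$ to a flat $\mathcal{F}$, and $\Proj_{\mathcal{F}}(p)$ for its orthogonal projection. For $\mathbb{F}=(\mathcal{F}_1,\dots,\mathcal{F}_k)$, let $\|p,\mathbb{F}\|=\min_i\|p,\mathcal{F}_i\|$. Throughout, $J=j+1$, and running times count operations on real numbers.

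\begin{definition}[$L_\tau$ Sense $(k,j)$-Projective Clustering]
The input is a set $P$ of $n$ points in $\mathbb{R}^d$ and integers $k,\tau\ge1$ and $1\le j\le d$. The goal is to minimize $\frac1n\sum_{p\in P}\|p,\mathbb{F}\|^\tau$ over all $k$-tuples $\mathbb{F}$ of $j$-flats. The minimum is denoted by $\Opt$.
\end{definition}

\subsection{Main Results}

\begin{itemize}
\item \textbf{General and $L_\tau$ sense projective clustering (Theorem \ref{the-main}):} In time $2^{\poly(kj\tau/(\epsilon\gamma))}nd$ we find $k$ $j$-flats whose average cost on at least $(1-\gamma)n$ of the points is at most $(1+\epsilon)\Opt$. For $\tau=2$ this is the full guarantee of the main theorem of Ding and Xu \cite[Theorem 3]{DX12}, achieved by a different algorithm. For other $\tau$ it is their Theorem 7.

\item \textbf{Regular projective clustering (Theorem \ref{the-regular}):} If the optimal clusters are large and have bounded coefficient of variation, no point needs to be discarded. This extension is proved in the Appendix and is not used for Theorem \ref{the-main}.
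\end{itemize}

\noindent\textbf{Comparisons with previous proofs:} The proof in \cite{DX12} has two stages. The first builds each flat one direction at a time, using slab partitions, rotations, symmetric sampling and the mean estimate of \cite{IKI}, and reaches a ratio exponential in $j$. The second lowers the ratio to $1+\epsilon$ by a grid search, which is affordable only after the dimension reduction of \cite{DV07}. The route through robust medians \cite{FL11} needs the $\epsilon$-approximation theorem, a dimension bound for generalized range spaces, and a separate method for solving the problem on the sample. Our proof has one stage and treats all $k$ flats together, whatever the sizes of their clusters. Beyond linear algebra, it assumes only the inequalities of Markov and Minkowski.

\subsection{Key Techniques}

We represent a flat as the affine hull of $J$ {\em anchors}. In the analysis, each anchor has a fixed {\em target} on an optimal flat. The targets form a simplex of maximum volume, so the projected sample points have barycentric coordinates in $[-1,1]$. If a sample point $p$ is fitted noticeably worse than in the optimum, then some anchor must be displaced from its target along the normal from the current flat to $p$. A short step along this normal brings it closer. We make the step proportional to the distance from $p$ to the current flat, so the algorithm needs no estimate of $\Opt$. After boundedly many steps the whole sample is fitted well. The resulting flats depend on only a few sample points, and therefore they also fit most of $P$.

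Each ingredient has a history. The maximum volume argument is that of Auerbach's lemma and of barycentric spanners \cite{AK08}, and it is applied to projections on a flat in \cite{MNSS}. The potential argument is Novikoff's analysis of the perceptron \cite{Nov62}, in the geometric form of \cite{Pan04}. The passage from the sample to $P$ is the sample compression argument of Littlestone and Warmuth \cite{LW86}; see also \cite{FW95}. Our contribution is to combine them, through the step rule above, into a complete proof of the theorem.

\section{Simplex Lemma and Compression Lemma}

The two lemmas of this section are classical. We prove them in the form we need.

\subsection{Simplex Lemma}

\begin{definition}[Covering]
A finite set $A$ covers a point $x$ if $x=\sum_{a\in A}\lambda_a a$ for some coefficients with $\sum_a\lambda_a=1$ and $|\lambda_a|\le1$.
\end{definition}

\begin{lemma}[Simplex Lemma]
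\label{lem-simplex}
Every finite subset $X$ of a $j$-flat has an affinely independent subset, necessarily of size at most $J$, that covers every point of $X$.
\end{lemma}
\begin{proof}
If $|X|\le1$, take $X$ itself. Otherwise let $r=\dim\aff X$, and choose $a_0,\dots,a_r\in X$ spanning a simplex of maximum $r$-dimensional volume. Write $x\in X$ as an affine combination $\sum_l\lambda_la_l$. Replacing $a_l$ by $x$ multiplies the volume by $|\lambda_l|$, so $|\lambda_l|\le1$.
\qed
\end{proof}

\subsection{Compression Lemma}

\begin{lemma}[Compression Lemma]
\label{lem-compress}
Let $L\ge1$ be an integer, $0<\beta<1$ and $m=\lceil(6L/\beta)^2\rceil$. Draw $s_1,\dots,s_m$ independently and uniformly from $P$. Consider at most $m^{2L}$ subsets of $P$, each of which is a function of the sample points in at most $L$ positions fixed in advance for that subset. With probability at least $0.99$, each of these subsets that contains no sample point has size at most $\beta n$.
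\end{lemma}
\begin{proof}
Fix one subset and condition on the sample points that determine it. If it has more than $\beta n$ points, the other draws all miss it with probability at most $e^{-\beta(m-L)}$. Since $L\le\beta\sqrt m/6$ and $\ln m\le\sqrt m$, the union bound gives failure probability at most
\[
\exp(2L\ln m+\beta L-\beta m)\le e^{-\beta m/2}\le e^{-18}.
\]
\qed
\end{proof}

\section{Moves and Scripts}

\subsection{Moving an Anchor}

The next lemma contains all the remaining geometry. The $b_l$ are the anchors and the $a_l$ are their targets.

\begin{lemma}[Move Lemma]
\label{lem-move}
Let $\mathcal{G}=\aff\{b_1,\dots,b_J\}$, let $p\notin\mathcal{G}$, and let $u$ be the unit vector in the direction of $p-\Proj_{\mathcal{G}}(p)$. Suppose that an affine combination $x=\sum_{l=1}^J\lambda_la_l$ of points $a_1,\dots,a_J$ and a number $h>0$ satisfy
\[
\|p,\mathcal{G}\|\ge\|p-x\|+h\sum_l|\lambda_l|.
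\]
Then $\|a_l-(b_l+\sigma hu)\|^2\le\|a_l-b_l\|^2-h^2$ for some $l$ and some $\sigma\in\{-1,1\}$.
\end{lemma}
\begin{proof}
The point $y=\sum_l\lambda_lb_l$ lies in $\mathcal{G}$, so $\langle u,p-y\rangle=\|p,\mathcal{G}\|$. Hence
\[
\sum_l\lambda_l\langle u,a_l-b_l\rangle=\langle u,p-y\rangle-\langle u,p-x\rangle\ge\|p,\mathcal{G}\|-\|p-x\|\ge h\sum_l|\lambda_l|.
\]
As the $\lambda_l$ are not all zero, $\sigma\langle u,a_l-b_l\rangle\ge h$ for some $l$ and $\sigma$. For this choice, $\|a_l-b_l-\sigma hu\|^2\le\|a_l-b_l\|^2-2h^2+h^2$.
\qed
\end{proof}

\subsection{Scripts}

A {\em configuration} consists of $kJ$ anchors $b_{il}\in\mathbb{R}^d$, where $1\le i\le k$ and $1\le l\le J$. The anchors need not be distinct. They define flats $\mathcal{G}_i=\aff\{b_{i1},\dots,b_{iJ}\}$ of dimension at most $j$, and we write $\mathbb{G}=(\mathcal{G}_1,\dots,\mathcal{G}_k)$. Given $0<\beta<1$, set
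\begin{equation}
\label{for-param}
\eta=\frac{\beta^2}{2J},\qquad T=\Big\lceil\frac{kJ}{\eta^2\beta^4}\Big\rceil,\qquad L=kJ+T,\qquad m=\lceil(6L/\beta)^2\rceil.
\end{equation}

\begin{definition}[Script]
A script builds a configuration from a sequence $s_1,\dots,s_m$ of points. It names, for each anchor, a position $t$, and the anchor starts at $s_t$. It then lists $T$ moves $(t,i,l,\sigma)$ with $\sigma\in\{-1,0,1\}$, which are executed in order. A move performs the update
\[
b_{il}\leftarrow b_{il}+\sigma\eta\,\big(s_t-\Proj_{\mathcal{G}_i}(s_t)\big),
\]
where $\mathcal{G}_i$ is the $i$-th flat just before the move.
\end{definition}

A script is only a list of indices and signs. There are $m^{kJ}(3kJm)^T\le m^{2L}$ scripts, and each reads at most $L$ positions of the sequence.

\begin{definition}[Violator]
Fix a $k$-tuple $\mathbb{F}$ of $j$-flats and a number $R\ge0$. A point $p$ is a violator of a configuration if $\|p,\mathbb{F}\|\le R$ and $\|p,\mathbb{G}\|>\|p,\mathbb{F}\|+\beta^2R$.
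\end{definition}

\begin{theorem}
\label{the-script}
For every $\mathbb{F}$, $R$ and $s_1,\dots,s_m$, some script builds a configuration that has no violator among $s_1,\dots,s_m$.
\end{theorem}
\begin{proof}
Assign each $s_t$ with $\|s_t,\mathbb{F}\|\le R$ to a nearest flat of $\mathbb{F}$, and let $S_i$ be the set assigned to $\mathcal{F}_i$. If $S_i\neq\emptyset$, Lemma \ref{lem-simplex} gives points $b_{i1},\dots,b_{iJ}\in S_i$ whose projections $a_{i1},\dots,a_{iJ}$ on $\mathcal{F}_i$ cover the projection of every point of $S_i$. (If it gives fewer than $J$ points, repeat one, and give the copies coefficient $0$.) If $S_i=\emptyset$, put $a_{il}=b_{il}=s_1$ for all $l$. Start from the anchors $b_{il}$ and keep the targets $a_{il}$ fixed. The potential
\[
\Phi=\sum_{i,l}\|a_{il}-b_{il}\|^2
\]
is initially at most $kJR^2$.

Suppose that $p=s_t$ is a violator of the current configuration. Then $p\in S_i$ for some $i$, and $D=\|p,\mathcal{G}_i\|$ satisfies
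\[
D>\|p,\mathcal{F}_i\|+\beta^2R\ge(1+\beta^2)\|p,\mathcal{F}_i\|.
\]
Consequently $D>\beta^2R$ and $D-\|p,\mathcal{F}_i\|\ge\beta^2D/2=J\eta D$. Apply Lemma \ref{lem-move} with $x=\Proj_{\mathcal{F}_i}(p)$, for which $\sum_l|\lambda_l|\le J$, and with $h=\eta D$. It gives a move $(t,i,l,\sigma)$ that lowers $\Phi$ by at least
\[
\eta^2D^2>\eta^2\beta^4R^2\ge kJR^2/T.
\]
Since $T$ such moves would make $\Phi$ negative, we run out of violators after fewer than $T$ moves. Fill up the script with moves having $\sigma=0$.
\qed
\end{proof}

\section{Approximation Algorithm for Projective Clustering}

\subsection{Algorithm and Analysis}

The script of Theorem \ref{the-script} depends on the unknown flats $\mathbb{F}$. However, the number of scripts does not depend on $n$ or $d$, so we can try them all.

\medskip
\noindent\textbf{Algorithm All-Scripts}
\newline\textbf{Input:} A set $P$ of $n$ points in $\mathbb{R}^d$, integers $k,j,\tau$, and $0<\epsilon,\gamma<1$.
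\newline\textbf{Output:} $k$ flats of dimension $j$ and a subset $P'\subseteq P$.
\begin{enumerate}
\item Set $\beta=\epsilon\gamma/(10\tau)$, and define $\eta,T,L,m$ by (\ref{for-param}). Draw $s_1,\dots,s_m$ independently and uniformly from $P$.
\item Run every script on the sample. Score the resulting configuration by the average of $\|p,\mathbb{G}\|^\tau$ over the $\lceil(1-\gamma)n\rceil$ points of $P$ nearest to $\mathbb{G}$.
\item Return the flats of smallest score, with their nearest points as $P'$. Enlarge any flat of dimension less than $j$ to a $j$-flat; this increases no distance.
\end{enumerate}

\begin{theorem}
\label{the-main}
Algorithm All-Scripts runs in $2^{\poly(kj\tau/(\epsilon\gamma))}nd$ time. It returns a $k$-tuple $\mathbb{G}$ of $j$-flats and a set $P'\subseteq P$ with $|P'|\ge(1-\gamma)n$ such that, with probability at least $0.99$,
\[
\frac1{|P'|}\sum_{p\in P'}\|p,\mathbb{G}\|^\tau\le(1+\epsilon)\Opt.
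\]
\end{theorem}
\begin{proof}
Fix an optimal solution $\mathbb{F}$, and let $\rho=\Opt^{1/\tau}$ and $R=\rho/\beta$. By Markov's inequality, at most $\beta n$ points of $P$ have $\|p,\mathbb{F}\|>R$ (none do if $\rho=0$).

Associate with each script the set of violators in $P$ of the configuration it builds. Lemma \ref{lem-compress} applies to these sets, and by Theorem \ref{the-script} one of them contains no sample point. Thus, with probability at least $0.99$, some script builds flats $\mathbb{G}$ with at most $\beta n$ violators. For these flats,
\[
\|p,\mathbb{G}\|\le\|p,\mathbb{F}\|+\beta\rho
\]
holds on a set $P_0$ of at least $(1-2\beta)n\ge(1-\gamma)n$ points. Minkowski's inequality gives $\sum_{p\in P_0}\|p,\mathbb{G}\|^\tau\le n(\rho+\beta\rho)^\tau$. The score of $\mathbb{G}$ is at most its average cost on $P_0$, hence at most
\[
\frac{(1+\beta)^\tau}{1-2\beta}\,\Opt\le e^{(\tau+4)\beta}\Opt\le e^{\epsilon/2}\Opt\le(1+\epsilon)\Opt.
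\]
The returned solution is no worse.

\smallskip
\noindent\textbf{Running time:} By Gram--Schmidt orthogonalization, a script runs in $O(TJ^2d)$ time. Its score takes $O((kJ^2+\tau)nd)$ time, using linear time selection. There are at most $m^{2L}=2^{O(L\log L)}$ scripts, where $L=O(kJ^3/\beta^8)$.
\qed
\end{proof}

\subsection{Extension}

\noindent\textbf{Regular projective clustering:} On a regular cluster, barycentric coordinates that are bounded on most points are bounded on average over all points. Lemma \ref{lem-move} can then be used to fit all of $P$. The details are in the Appendix.

\appendix
\section{PTAS for Regular Projective Clustering}

For a function $f$ on a finite set $C$, write $\|f\|_r=(\frac1{|C|}\sum_{p\in C}|f(p)|^r)^{1/r}$. Let $q=\max\{2,\tau\}$ and $\omega\ge1$.

\begin{definition}[Regular Set]
A set $C$ is $\omega$-regular if every affine function $f$, with mean $\mu$ on $C$, satisfies $\|f-\mu\|_q\le\omega\|f-\mu\|_1$.
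\end{definition}

For $\tau\ge2$ this is the condition of Ding and Xu, and Theorem \ref{the-regular} below gives the guarantees of \cite[Theorems 6 and 8]{DX12}. For $\tau=1$ they take $q=1$, which every set satisfies. We do not prove that case of their Theorem 8, and assume the condition with $q=2$ instead.

\begin{lemma}
\label{lem-regular}
Let $C$ be $\omega$-regular, $f$ affine and $z\ge0$. If $|f|\le z$ on all but at most $|C|/(6\omega)^2$ points of $C$, then $\|f\|_q\le6\omega z$.
\end{lemma}
\begin{proof}
Since $|\mu|\le\|f\|_1$, we have $\|f\|_q\le|\mu|+\omega\|f-\mu\|_1\le3\omega\|f\|_1$. The Cauchy--Schwarz inequality on the exceptional points gives $\|f\|_1\le z+\|f\|_2/(6\omega)$. As $\|f\|_2\le\|f\|_q$, it follows that $\|f\|_q\le3\omega z+\|f\|_q/2$.
\qed
\end{proof}

The next algorithm chooses its moves by adaptive sampling, in the manner of \cite{DRV,DV07}. In this section the parameters are
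\[
\beta=\frac{\alpha}{72\omega^2},\quad\delta=\frac{\epsilon}{8\tau},\quad K=6\omega J,\quad T=\Big\lceil\frac{kJK^2}{\beta^2\delta^2}\Big\rceil,\quad m=\lceil(6kJ/\beta)^2\rceil.
\]

\noindent\textbf{Algorithm Random-Moves}
\newline\textbf{Input:} $P$, $k,j,\tau$, and numbers $0<\epsilon<1$, $0<\alpha\le1$ and $\omega\ge1$.
\newline\textbf{Output:} $k$ flats of dimension $j$.
\begin{enumerate}
\item Draw $s_1,\dots,s_m$ independently and uniformly from $P$.
\item From each configuration whose anchors are sample points, run $\lceil3(2kJ/\delta)^T\rceil$ independent walks. A walk repeats the following $T$ times.
\begin{enumerate}
\item Compute $c=(\frac1n\sum_{p\in P}\|p,\mathbb{G}\|^\tau)^{1/\tau}$, and stop if $c=0$.
\item Draw $p\in P$ with probability proportional to $\|p,\mathbb{G}\|^\tau$. Draw $i$, $l$ and $\sigma\in\{-1,1\}$ uniformly.
\item Add $\sigma hu$ to $b_{il}$, where $h=\delta c/K$ and $u$ is the unit vector in the direction of $p-\Proj_{\mathcal{G}_i}(p)$.
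\end{enumerate}
\item Return the flats with the smallest $c$ encountered, enlarged to dimension $j$.
\end{enumerate}

\begin{theorem}
\label{the-regular}
Suppose that the clusters $C_1,\dots,C_k$ of an optimal solution $\mathbb{F}$ are $\omega$-regular and have at least $\alpha n$ points each. Then Algorithm Random-Moves runs in $2^{\poly(kj\tau\omega/(\epsilon\alpha))}nd$ time and, with probability at least $0.9$, returns flats of objective value at most $(1+\epsilon)\Opt$ on the whole of $P$.
\end{theorem}
\begin{proof}
The running time follows by counting the walks. Let $\rho=\Opt^{1/\tau}$ and $R=\rho/\beta$. Write $\pi_i=\Proj_{\mathcal{F}_i}$ and $Q_i=\{p\in C_i:\|p,\mathcal{F}_i\|\le R\}$. By Markov's inequality, $|C_i\setminus Q_i|\le\beta n$.

\smallskip
\noindent\textbf{Starting configuration:} For each $i$ and each set $I$ of at most $J$ positions, consider the set of $p\in Q_i$ such that $\{\pi_i(s_t):t\in I\}$ does not cover $\pi_i(p)$. These are at most $k(m+1)^J\le m^{2kJ}$ sets, so Lemma \ref{lem-compress} applies with $L=kJ$. Assume that its conclusion holds. Let $A_i$ be the set that Lemma \ref{lem-simplex} gives for the projections of the sample points in $Q_i$. Then $A_i$ covers $\pi_i(p)$ for all but at most $2\beta n\le|C_i|/(6\omega)^2$ points $p\in C_i$. In particular, $A_i\ne\emptyset$.

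Apply Lemma \ref{lem-regular} with $z=0$ to $g\circ\pi_i$, for every affine function $g$ vanishing on $A_i$. This shows that $\pi_i(C_i)\subseteq\aff A_i$. The barycentric coordinates $\lambda_l(p)$ of $\pi_i(p)$ with respect to $A_i$ are therefore defined on all of $C_i$, and they are restrictions of affine functions. Lemma \ref{lem-regular} with $z=1$ gives $\|\lambda_l\|_\tau\le6\omega$ on $C_i$. Hence $w(p)=\sum_l|\lambda_l(p)|$ satisfies $\|w\|_\tau\le K$ on each cluster, and so on $P$.

Take the points of $A_i$, repeated as necessary, as targets, and the corresponding sample points of $Q_i$ as initial anchors. As in Theorem \ref{the-script}, the potential $\Phi$ is initially at most $kJR^2$.

\smallskip
\noindent\textbf{Success probability:} Call a configuration {\em good} if $(1-2\delta)c\le\rho$. In that case $c^\tau\le e^{4\delta\tau}\Opt\le(1+\epsilon)\Opt$. Suppose that the current configuration is not good, and call $p$ {\em useful} if $\|p,\mathbb{G}\|\ge\|p,\mathbb{F}\|+hw(p)$. By Minkowski's inequality, the other points contribute at most $(\rho+hK)^\tau\le(1-\delta)c^\tau$ to $c^\tau$. So Step 2(b) draws a useful point with probability at least $\delta$. For a useful $p\in C_i$, Lemma \ref{lem-move} applies to $\mathcal{G}_i$ with $x=\pi_i(p)$. Thus one of the $2kJ$ choices of $(i,l,\sigma)$ lowers $\Phi$ by at least
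\[
h^2>(\delta\rho/K)^2\ge kJR^2/T.
\]
This cannot happen in all $T$ steps. A walk from the above start therefore encounters a good configuration with probability at least $(\delta/(2kJ))^T$, and the algorithm succeeds with probability at least $0.99(1-e^{-3})>0.9$.
\qed
\end{proof}

\end{document}
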